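# Hierarchical Feature Hashing Preserves Inner Products: A Proof by One Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

*The main theorem of Zhao and Xing on hierarchical feature hashing asserts that hashed inner products concentrate around the original ones. As printed, the theorem is false, for three separate reasons. In this paper, we prove a corrected version with the original hash size and failure probability, and show by counterexamples that each defect needs a correction. The proof is a two-term recurrence for the moments of the error. It uses no outside result beyond the Cauchy–Schwarz and Markov inequalities. The same recurrence also proves the sparse Johnson–Lindenstrauss theorem of Kane and Nelson for their block construction.*

## 1. Introduction

A linear classifier with many classes and many features can have too many parameters to store. Hierarchical feature hashing [12] reduces their number by giving each node of a class taxonomy its own hash function. A pair $(\mathbf x,y)$ is then represented by a vector $\Psi(\mathbf x,y)$, which stacks the hashes of $\mathbf x$ along the path from the root to the class $y$.

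The basic guarantee for this representation is Theorem 1 of [12]. Let the taxonomy have depth $T$, let each hash have $m$ buckets, and let $\mathbf x,\mathbf x'$ be unit vectors. The theorem claims that the conditions

$$m\ge \frac{288\log(6/\delta)}{\epsilon^2T},\tag{1}$$

$$\|\mathbf x\|_\infty^2\le \frac{3T}{8m\log(6m/\delta)}\tag{2}$$

imply

$$\mathbb P\big(|\langle\Psi(\mathbf x,y),\Psi(\mathbf x',y')\rangle-\langle\mathbf x,\mathbf x'\rangle|\ge\epsilon\big)\le\delta.\tag{3}$$

**This implication is false, so it cannot be proved verbatim.** We make three changes, each justified by a counterexample in Section 3.2.

- The target $\langle\mathbf x,\mathbf x'\rangle$ is multiplied by the fraction of levels that the two paths share. Nothing changes when $y=y'$.
- The bound on the coordinates is imposed on $\mathbf x'$ as well as on $\mathbf x$.
- The factor $T$ in (2) is capped at $64/\epsilon$. Nothing changes for trees of depth at most 64, and the deepest tree in [12] has depth 8.

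In this paper, we give a short proof of a statement stronger than this corrected one. The idea is that, in a high moment of the error, a term survives only if its first random variable appears a second time. Summing out that variable either merges two factors into one or removes both. Each moment is therefore bounded by the preceding two.

**Notations.** Classes are the leaves of a rooted tree with $T$ levels, and all leaves lie on level $T$. The set of nodes on the path from the root to $y$ is $\mathcal P(y)$. Logarithms are natural, $\epsilon,\delta\in(0,1)$, and

$$L=\log\frac6\delta,\qquad \rho=\frac{|\mathcal P(y)\cap\mathcal P(y')|}{T},\qquad v=\max\{\|\mathbf x\|_\infty,\|\mathbf x'\|_\infty\}.$$

### 1.1. Previous Work

Three groups of results bear on this paper.

**Feature hashing:** The case of one level is due to Weinberger et al. [11]. Dasgupta, Kumar and Sarlós [2] improved its analysis, and Freksen, Kamma and Larsen [3] obtained tight bounds by counting Eulerian graphs. The argument in [12] combines a bucket-load lemma from [11] with a concentration lemma of Liberty, Ailon and Singer [9].

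**Sparse Johnson–Lindenstrauss transforms:** For fixed $y$, the map $\Psi(\cdot,y)$ is the block construction of Kane and Nelson [7]. By counting multigraphs, they showed that it preserves the norm of any fixed vector when $T\gtrsim L/\epsilon$ and $mT\gtrsim L/\epsilon^2$. The simplest earlier proofs we know in this regime are those of Cohen, Jayram and Nelson [1]; see also [5, 8]. Jagadeesan [6] treated all $T$, with a condition on $\|\mathbf x\|_\infty$, and explicit bounds of this kind appear in [10]. For norms, the orders of magnitude in our Theorem 1 are thus already known from [6, 7].

**Moment methods:** We take from [7] the expansion of the error by rows, and the observation that monomials have nonnegative expectation and can be compared term by term. Our recurrence is modeled on the classical identity $\mu_k=2(k-1)(\mu_{k-1}+n\mu_{k-2})$ for the central moments of $\chi^2_n$, which follows from Gaussian integration by parts. We treat a variable differently according to whether it already occurs in a monomial. A related distinction, between occupied and free sites, appears in Heidary's recent operator proof that the block construction is an optimal subspace embedding [4].

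### 1.2. Summary of Contributions

(1). We prove inner product preservation for hierarchical feature hashing from first principles, for every depth and every pair of labels. To our knowledge, this proof by recurrence is new. (2). We keep the hash size (1), including its constant. (3). We show that the printed theorem fails in three ways, and that our conditions on $v$ and $T$ are optimal up to factors polylogarithmic in $m$.

## 2. Hierarchical Feature Hashing

We use the construction of [12] with ideal random hash functions.

**Definition 1.** For each node $u$ and coordinate $j\in\{1,\dots,d\}$, draw a bucket $h^u(j)\in\{1,\dots,m\}$ and a sign $\xi^u(j)\in\{\pm1\}$, all uniformly and independently. For $\mathbf x\in\mathbb R^d$ and $\mathcal P(y)=\{u_1,\dots,u_T\}$, listed from the root, put

$$\Phi_b(\mathbf x,u)=\sum_{j:\,h^u(j)=b}\xi^u(j)\,x_j,\qquad \Psi(\mathbf x,y)=\frac1{\sqrt T}\begin{pmatrix}\Phi(\mathbf x,u_1)\\ \vdots\\ \Phi(\mathbf x,u_T)\end{pmatrix}\in\mathbb R^{mT}.$$

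On a level where two paths differ, their hashes are independent and contribute zero to the expected inner product. This is the origin of the factor $\rho$ below.

## 3. Analysis

We first prove the concentration bound, then give the counterexamples, and finally compare the proof with earlier ones.

### 3.1. Preserving Inner Product

**Theorem 1.** *Let $\mathbf x,\mathbf x'\in\mathbb R^d$ be unit vectors and let $y,y'$ be any classes. Assume (1), and assume that*

$$v^2\le\frac{\epsilon T}{12L^2}\qquad\text{or}\qquad T\ge\frac{11L}{\epsilon}.\tag{4}$$

*Then*

$$\mathbb P\big(|\langle\Psi(\mathbf x,y),\Psi(\mathbf x',y')\rangle-\rho\langle\mathbf x,\mathbf x'\rangle|\ge\epsilon\big)\le\delta.\tag{5}$$

**Proof.** A *cell* is a triple $c=(u,j,b)$ consisting of a node $u\in\mathcal P(y)\cup\mathcal P(y')$, a coordinate $j$ and a bucket $b$. Define

$$a_c=\xi^u(j)\,\mathbf 1[h^u(j)=b],\qquad z_c=x_j\mathbf 1[u\in\mathcal P(y)],\qquad z'_c=x'_j\mathbf 1[u\in\mathcal P(y')].$$

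The cells with a given level and a given bucket form a *row*, so there are $mT$ rows. Write $c\sim f$ if $c$ and $f$ are distinct cells of one row. Sums over $c\sim f$ run over ordered pairs.

By Definition 1, $T\langle\Psi(\mathbf x,y),\Psi(\mathbf x',y')\rangle$ is the sum over rows of $(\sum_c z_ca_c)(\sum_f z'_fa_f)$. Since $\sum_b a_{(u,j,b)}^2=1$, the terms with $c=f$ add up to $\rho T\langle\mathbf x,\mathbf x'\rangle$. The error in (5) is therefore $Z/T$, where

$$Z=\sum_{c\sim f}\tfrac12(z_cz'_f+z'_cz_f)\,a_ca_f.$$

Put $w_c=\sqrt{(z_c^2+z_c'^2)/2}$. Then $w_c\le v$, and $\sum w_c^2=1$ over each row. By Cauchy–Schwarz, each coefficient of $Z$ is at most $w_cw_f$ in absolute value. We will compare $Z$ with

$$Y=\sum_{c\sim f}X_cX_f,\qquad X_c=w_ca_c.$$

Let $p$ be the least even integer with $p\ge\log(1/\delta)$, and let $\beta=\min\{1,\ 1/m+pv^2\}$. A *monomial* is a product of variables $a_c$, with repetition allowed, times a nonnegative constant. We need two lemmas.

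**Lemma 1.** *Let $F$ be a monomial.*

*(a) $\mathbb EF\ge0$, and $\mathbb EF=0$ if some cell occurs in $F$ exactly once.*

*(b) $\mathbb E[a_c^2F]=\mathbb EF$ if $c$ occurs in $F$, and $\mathbb E[a_c^2F]\le\mathbb EF/m$ otherwise.*

*(c) If $\deg F\le2p$, then $\sum_{c\in r}\mathbb E[X_c^2F]\le\beta\,\mathbb EF$ for every row $r$.*

*Proof.* Each $a_c$ is symmetric, with $a_c^3=a_c$ and $\mathbb Ea_c^2=1/m$. The variables of two distinct cells with the same $(u,j)$ have product zero, and different pairs $(u,j)$ use independent randomness. This gives (a) and (b). By (b), the sum in (c) is at most $\min\{1,\ 1/m+nv^2\}\,\mathbb EF$, where $n$ is the number of distinct cells in $F$. By (a), $n\le p$ unless $\mathbb EF=0$. $\square$

**Lemma 2.** *The moments $\mu_k=\mathbb EY^k$ satisfy $\mu_0=1$, $\mu_1=0$ and, for $2\le k\le p$,*

$$\mu_k\le2(k-1)\Big[\beta\,\mu_{k-1}+\Big(p\beta^2+\frac Tm\Big)\mu_{k-2}\Big].\tag{6}$$

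*Proof.* Expand $Y^k$ into terms $X_{c_1}X_{f_1}\cdots X_{c_k}X_{f_k}$. By Lemma 1(a), every term has nonnegative expectation, which vanishes unless $c_1$ equals one of $c_2,f_2,\dots,c_k,f_k$. In particular $\mu_1=0$. These $2(k-1)$ possibilities contribute equally by symmetry, so

$$\mu_k\le2(k-1)\sum_c\ \sum_{f\sim c}\ \sum_{g\sim c}\mathbb E\big[X_c^2\,X_fX_g\,Y^{k-2}\big].$$

*Terms with $f\ne g$.* Here $f\sim g$. Summing over $c$ by Lemma 1(c) bounds these terms by

$$\beta\sum_{f\sim g}\mathbb E\big[X_fX_gY^{k-2}\big]=\beta\mu_{k-1}.$$

*Terms with $f=g$.* Fix a monomial $F$ of $Y^{k-2}$, and consider $\sum_{c\sim f}\mathbb E[X_c^2X_f^2F]$ row by row. At most $p$ rows contain a cell of $F$. Each of them contributes at most $\beta^2\,\mathbb EF$, by Lemma 1(c) applied twice. Each of the other rows, at most $mT$ in number, contributes at most $\mathbb EF/m^2$, by Lemma 1(b) applied twice. Summing over $F$ gives at most $(p\beta^2+T/m)\mu_{k-2}$. $\square$

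It remains to insert the parameters. Since $L>\log6>16/9$, we have $p<L-\log6+2\le9L/8$. Hence (1) gives $p/m\le\epsilon^2T/256$. In the first case of (4),

$$p\beta\le \frac pm+p^2v^2\le\frac{1+27}{256}\,\epsilon T.$$

In the second case, $p\beta\le p\le9\epsilon T/88$. In both cases, $p\beta\le\epsilon T/9$.

Let $R=\epsilon T/3$. Then

$$\frac{2p\beta}{R}+\frac{2p^2\beta^2}{R^2}+\frac{2pT}{mR^2}\le\frac23+\frac29+\frac{18}{256}<1,$$

so (6) gives $\mu_k\le R^k$ for all $k\le p$, by induction. By Lemma 1(a) and the bound on the coefficients of $Z$, we have $\mathbb EZ^p\le\mu_p$ term by term. Markov's inequality now yields

$$\mathbb P(|Z|\ge\epsilon T)\le\Big(\frac R{\epsilon T}\Big)^p=3^{-p}\le\delta.\qquad\square$$

The corrected form of the theorem of [12] is a special case.

**Corollary 1.** *Let $\mathbf x,\mathbf x'$ be unit vectors. If (1) holds and*

$$v^2\le\frac{3\min\{T,\,64/\epsilon\}}{8m\log(6m/\delta)},$$

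*then (5) holds for all $y,y'$. In particular, (3) holds when $y=y'$.*

**Proof.** By (1) and $\log(6m/\delta)\ge L$,

$$v^2\le\frac{3\cdot64}{8\epsilon L}\cdot\frac{\epsilon^2T}{288L}=\frac{\epsilon T}{12L^2}.\qquad\square$$

Taking $\mathbf x=\mathbf x'$ and $y=y'$ in the second case of (4) gives the Kane–Nelson theorem for the block construction, with explicit constants.

### 3.2. Necessity of the Corrections

Each example below isolates one defect of the printed statement. None of them is used in the proof of Theorem 1.

**Theorem 2.** *There are instances that satisfy (1) and (2) but violate (3), of each of the following kinds:*

*(i) $T=2$, $\mathbf x=\mathbf x'$ and $y\ne y'$;*

*(ii) $y=y'$, with any prescribed depth $T$;*

*(iii) $y=y'$, with $\mathbf x'$ also satisfying (2).*

**Proof.** Call a unit vector *uniform* on a set of $k$ coordinates if it equals $k^{-1/2}$ on that set.

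(i) Take two distinct leaves under the root, so that $\rho=1/2$. Let $\epsilon=\delta=1/4$, and fix $m$ satisfying (1). Let $\mathbf x=\mathbf x'$ be uniform on enough coordinates for (2) and (4) to hold. By Theorem 1, the hashed inner product is below $3/4$ with probability at least $3/4$, whereas $\langle\mathbf x,\mathbf x'\rangle=1$.

(ii) Let $\epsilon=1/2$, let $L$ be a large multiple of $T$, and let $m=1152L/T$, so that (1) holds. Let $\mathbf x'$ be uniform on $k=288T$ coordinates, and let $\mathbf x$ be uniform on $n$ other coordinates. Then $\langle\mathbf x,\mathbf x'\rangle=0$, and (2) holds for large $n$.

With probability $(2m)^{-k}$, the root $u_1$ sends the whole support of $\mathbf x'$ to bucket 1 with sign $+1$. The root then contributes $\sqrt k\,\Phi_1(\mathbf x,u_1)/T$ to the hashed inner product. This is at least $\epsilon$ exactly when $\sqrt m\,\Phi_1(\mathbf x,u_1)\ge\sqrt L$. The variable $\sqrt m\,\Phi_1(\mathbf x,u_1)$ is independent of the event just described. By the central limit theorem, it tends in law to a standard normal $G$ as $n\to\infty$.

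The other levels contribute an independent symmetric variable, which is nonnegative with probability at least $1/2$. As $n\to\infty$, the failure probability therefore has lower limit at least

$$\tfrac12(2m)^{-k}\,\mathbb P(G\ge\sqrt L)=e^{-L/2-O_T(\log L)}.$$

For large $L$, this exceeds $\delta=6e^{-L}$.

(iii) We first give a general construction. Suppose that

$$q:=\Big\lfloor\frac{L-4}{2\log(2m)}\Big\rfloor\ge\epsilon T,$$

and put $k=\lfloor q^2/(\epsilon T)\rfloor\ge q$. Let $\mathbf x$ and $\mathbf x'$ be uniform on disjoint sets of $k$ coordinates. Then $\langle\mathbf x,\mathbf x'\rangle=0$ and

$$v^2=1/k\le2\epsilon T/q^2.\tag{7}$$

Mark $q$ coordinates in each support, and condition on the root sending all marked coordinates to bucket 1 with sign $+1$. This event has probability $(2m)^{-2q}\ge e^{4-L}$. Given it,

$$\Psi(\mathbf x,y)=\mathbf s+U,\qquad\Psi(\mathbf x',y)=\mathbf s+U',$$

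where $\mathbf s=q(kT)^{-1/2}\mathbf e_1$, and $U,U'$ are independent symmetric random vectors. The four numbers $\langle\mathbf s\pm U,\mathbf s\pm U'\rangle$ have the same law, and their average is $q^2/(kT)\ge\epsilon$. So each is at least $\epsilon$ with conditional probability at least $1/4$. The failure probability is thus at least $e^{4-L}/4>\delta$.

Now take $\epsilon=1/2$, $T=n^3$, $L=n^4$ and $m=1152n$, with $n$ large. Then (1) holds, and $q=\Theta(n^4/\log n)$ exceeds $\epsilon T$. By (7), $v^2=O(n^{-5}\log^2n)$, while the right side of (2) is $\Theta(n^{-2})$. Both vectors therefore satisfy (2). $\square$

The construction in (iii) also shows that (4) is nearly optimal. For depths up to order $L/(\epsilon\log 2m)$, the conclusion fails for some vectors with $v^2=O(\epsilon T\log^2(2m)/L^2)$.

### 3.3. Comparison with Earlier Proofs

The three parts of Theorem 2 correspond to three steps in the argument of [12]. Its polarization identity, equation (6) there, requires both vectors to pass through the same linear map, which forces $y=y'$. Its inequalities (9) and (10) require coordinate bounds on $\mathbf x'$ and on the normalized difference $\mathbf x-\mathbf x'$, and neither is assumed. Its inequality (16) concerns the bucket loads of $\mathbf x$, but the hypothesis of the load lemma is checked for a vector whose entries are smaller by a factor $\sqrt T$.

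Even after repair, that route depends on the concentration lemmas of [9] and [11]. The table lists what the closest proofs require.

| Proof | Depths covered | Main tools |
|---|---|---|
| Kane and Nelson [7] | $T\gtrsim L/\epsilon$ | Multigraph counting, then a multinomial expansion over rows |
| Cohen, Jayram and Nelson [1] | $T\gtrsim L/\epsilon$ | Hanson–Wright inequality or decoupling |
| Freksen, Kamma and Larsen [3] | $T=1$ | Enumeration of Eulerian multigraphs |
| Jagadeesan [6] | All | Moment bounds for Rademacher quadratic forms, and Latała's bound for independent sums |
| Theorem 1 | All | Recurrence (6) |

The short proofs of [1] rely on large $T$, as noted in [3], so they do not cover shallow taxonomies. Our proof treats shallow and deep trees together, and the two cases differ only in which term of $\beta$ is used. It needs no graph enumeration, no decoupling, no conditioning on bucket loads and no assumption on $\mathbf x-\mathbf x'$. It does not recover the further logarithmic gains of [3, 6], which are not part of the theorem of [12].

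## 4. Conclusions and Discussions

Hierarchical feature hashing preserves the inner product of two inputs weighted by the overlap of their class paths, at the hash size proposed in [12]. The reason is that the moments of the error are dominated by a recurrence of chi-square type. Since the proof uses only the $p$-th moment, Theorem 1 remains true when the pairs $(h^u(j),\xi^u(j))$ are merely $2p$-wise independent, with $p<\log(1/\delta)+2$.
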